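# A Near-Optimal Tradeoff between Coordination and Tracking Regret for Distributed Path and Beam Selection in Acyclic Multihop Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing algorithms for joint path and beam selection (JPBS) let one controller instruct the relays for every packet. We determine how much of this coordination is needed. The nodes of an acyclic network observe only the packets they forward, and may exchange information in at most $M$ coordination rounds during $T$ packets. Delays are bounded and are set by an adaptive environment that sees the entire past. Regret is measured against the best sequence of routes with $S$ segments. Suppose each link's mean delay is unimodal around a fixed best beam, with slope ratio $\kappa$. For $E$ links and at most $L$ hops, we give an algorithm with regret $\tilde O\big((L+\kappa^2)(\sqrt{SET}+LST/(M+S))\big)$. The bound does not depend on the number of beams, and $\kappa$ need not be known. For every $S\ge2$ and every $M$, we prove a lower bound on a network with $O(\log T)$ links that matches it up to logarithmic factors. Thus, for fixed $S\ge 2$, about $\sqrt T$ coordination rounds are sufficient, and in the worst case necessary, for $\tilde O(\sqrt T)$ regret. Relays that only follow instructions need nearly $T$ rounds.**

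## I. Introduction

In a self-backhauled mmWave network, a packet reaches its user through several small-cell base stations (BSes). Each of them must pick a next hop and a beam, and both choices have to be learned from observed delays. Zhao et al. [1] formulated this task as the online JPBS problem. For stationary channels, they used the unimodality of a link's delay over its beams to derive a regret bound with no explicit dependence on the codebook size.

Their motivation was the signaling overhead of beam training. Their algorithm, however, has an overhead of its own. For every packet, the macro BS chooses the whole route and collects the delay of every hop. They leave open the design of distributed algorithms, the tradeoff between feedback overhead and learning performance, and the analysis of changing channels.

These questions are linked. When channels change, an instruction goes out of date. A policy that can be revised only $M$ times suffers regret of order $T/\sqrt M$ [12], [13], which suggests that $\sqrt T$ regret needs coordination on a constant fraction of the packets. Letting each relay learn alone raises a different problem: a relay learns only from traffic that others choose to send it, and it does not know how likely that traffic was.

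In this work we show that local learning and occasional coordination together do much better than either does alone. For acyclic networks with bounded, adaptively chosen delays, and a benchmark with $S\ge2$ segments, the worst-case regret is

$$\sqrt{ST}+\frac{ST}{M+S},$$

up to factors polynomial in the network size, the slope ratio and $\log T$. Our contributions are as follows.

(1) We formulate distributed JPBS with a coordination budget. As a baseline, we show that relays that only follow instructions suffer regret $\Omega(T/\sqrt{M+1})$ already on two hops (Theorem 1).

(2) We propose the Plan–Tilt–Audit algorithm, PTA-JPBS, which attains the displayed rate (Theorem 2). Between coordination rounds, each relay deliberately overreacts to its own observations. Whenever the central plan goes out of date, this overreaction gains enough to pay for it. If each link has a fixed best beam and bounded slope ratio, the regret is independent of the number of beams.

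(3) We prove that no distributed protocol improves on this rate by more than logarithmic factors when $S\ge2$, on a network with $O(\log T)$ links (Theorem 3). On the same network, with no coordination, even the regret against one fixed route is $\Omega(T/\log^2T)$.

## II. Related Work

### A. Centralized Online Routing

Stochastic shortest-path bandits are studied in [2], [3], and with beams in [1]. For adversarial delays, György et al. [4] treat per-link feedback and changing benchmarks. With end-to-end feedback, Maiti et al. [5] efficiently obtain regret $\tilde O(\sqrt{LET})$ against adaptive adversaries. Lancewicki and Mansour [6] obtain near-optimal regret by policy optimization in Markov decision processes with known dynamics. These adversarial algorithms update a global policy after every packet. For $S=1$ and one beam per link, our bound is within a factor $\tilde O(\sqrt L)$ of $\sqrt{LET}$, using about $L\sqrt{T/E}$ coordination rounds.

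### B. Distributed Learning

The closest model is that of Hou [7], where each stage is controlled by a separate learner that sees only end-to-end outcomes. Hou unfolds the network into its tree of paths, lets each job carry its arrival probability, and proves regret $O(T^{L/(L+1)})$. That model has per-packet headers and no coordination rounds, so the two resource models differ. Östman et al. [8] obtain sublinear regret for players on a directed graph with a joint reward.

Communication and regret have also been traded off for distributed experts and for federated and gossip-based learning [9]–[11]. There, an agent chooses a complete action. In routing, each agent chooses part of one action, and that choice determines who else receives feedback.

### C. Learning with Few Policy Updates

Chen et al. [12] prove that online convex optimization with $M$ switches has regret $\Theta(T/\sqrt M)$ against adaptive adversaries. Qiao and Wu [13] characterize adversarial regret under a policy frozen within batches by the 2-norm of the batch lengths, which gives the same rate for equal batches. Theorem 1 is a variant of the lower bound in [12]. Theorem 2 shows that local reactions remove this barrier in routing.

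### D. Unimodal Bandits and Borrowed Tools

Our beam search is an interval-trimming test in the style of [14], [15]. The planner uses entropic mirror descent on flows [17], a truncated domain for tracking [18], and optimistic bonuses as in [4], [16]. Conditioning the end-to-end cost on a visit comes from [6]. The audit is a control variate, similar to doubly robust estimation [20]. The quadratic identity behind the relays' gain is the one used to analyze online gradient descent [19], and our hard network resembles the combination locks of reinforcement learning.

To our knowledge, two ideas are new. One is to cancel the planner's error against the relays' gain. The other is to hide the lock by equalizing the delays seen upstream.

## III. System Model and Problem Formulation

### A. System Model

The network is a directed acyclic graph with source $s$, destination $d$ and $E$ links. Parallel links are allowed. Every link lies on an $s$–$d$ path, and every such path has at most $L$ links. The transmitter of link $l$ is $pre(l)$, and each link has beams $1,\dots,B$. An *arm* $\boldsymbol a$ is an $s$–$d$ path with one beam per link. All nodes know the graph and the round number.

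Each round $t=1,\dots,T$ has three steps.

1. The environment sees everything that has happened so far, including all local histories. It chooses the joint law of nonnegative costs (delays) $X_{l,b}(t)$, with means $\theta_{l,b}(t)$. The total cost of every arm must be at most 1, which corresponds to capping retransmissions and rescaling.
2. One packet travels from $s$ to $d$. Each node that receives it picks an outgoing link and a beam, using its local history, the incoming link and fresh private randomness.
3. Each node that forwarded the packet observes the cost of its own transmission and the end-to-end cost $Y_t$. The other nodes observe nothing.

Between rounds, any node may call a *coordination round*, in which all nodes exchange arbitrary information. At most $M$ such rounds may occur, where $0\le M<T$. There is no other explicit communication, so an instruction carried in a packet header would count as coordination.

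### B. Problem Formulation

Let $\mu_{\boldsymbol a}(t)=\sum_{(l,b)\in\boldsymbol a}\theta_{l,b}(t)$. For $1\le S\le T$, the *tracking regret* is

$$R_S=\mathbb E\Big[\sum_{t=1}^TY_t-\min_{\boldsymbol a(\cdot)}\sum_{t=1}^T\mu_{\boldsymbol a(t)}(t)\Big],$$

where the minimum is over arm sequences with at most $S$ constant segments. Thus $R_1$ is the ordinary regret, and $R_S\ge R_1$.

We write $\mathbb E_t$ for expectation given the past and the environment's choice in round $t$. Replacing $Y_t$ by $\mathbb E_tY_t$ does not change $R_S$, and we do so in the proofs.

The following is a time-varying form of Assumptions 1 and 2 of [1].

**Assumption 1.** *There are constants $0<D_L\le D_H$ and a fixed beam $b^*(l)$ for each link such that, in every round, moving one beam further from $b^*(l)$ increases $\theta_{l,b}(t)$ by an amount in $[D_L,D_H]$.*

We set $\kappa=D_H/D_L$, and $\kappa=1$ if $B=1$. The assumption fixes the best direction of each link. Subject to it, blockage and interference may change the delays arbitrarily.

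## IV. Joint Path and Beam Selection with Limited Coordination

We first examine the natural centralized baseline, and then present our algorithm.

### A. Centralized Control with Passive Relays

Call a relay *passive* if its forwarding probabilities follow a schedule fixed at the latest coordination round, or at the start if there has been none. The schedule may vary with time.

**Theorem 1.** *Let $4(M+1)\le T$ and $B=1$. Consider one link from $s$ to a passive relay, followed by two parallel links to $d$. Every protocol has $R_1\ge T/(64\sqrt{M+1})$ in some environment.*

The proof is in Appendix VIII-A.

### B. Plan–Tilt–Audit Joint Path and Beam Selection (PTA-JPBS)

The algorithm works in batches of $\tau$ rounds and coordinates only between batches. The last batch may be shorter. The parameters are

$$\lambda=\log(17ET^3),\qquad \tau=\Big\lceil\max\Big\{\frac{T}{M+1},\frac1L\sqrt{\frac{ET}{S}}\Big\}\Big\rceil,$$

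$$\gamma=\frac\lambda\tau,\qquad\alpha=\frac1{640L\tau},\qquad\eta=\frac\alpha6.$$

If $\gamma E>1/2$ or $\tau>T$, our bound is trivial and any fixed arm may be used. We assume otherwise from now on.

Each link selects its beams with Alg. 1, which uses no communication.

**Algorithm 1: Beam search on one link**

1. Start with $[b^-,b^+]=[1,B]$.
2. Begin a stage of width $w=b^+-b^-$. If $w=0$, use the remaining beam from now on. Otherwise set $A^-=A^+=0$, $m=\lfloor(b^-+b^+)/2\rfloor$, $r=\lfloor w/4\rfloor$ and
$$(b_1,b_2,b_3,b_4)=(m-r,\ m+1,\ m,\ m+1+r).$$
3. For each packet on the link, draw $i$ uniformly from $\{1,2,3,4\}$, use beam $b_i$, and observe its cost $X$. Add $X(\mathbf 1\{i=1\}-\mathbf 1\{i=2\})$ to $A^-$, and add $X(\mathbf 1\{i=4\}-\mathbf 1\{i=3\})$ to $A^+$.
4. After the $n$-th packet of the stage, if $A^->\sqrt{2n\lambda}$, set $b^-=b_1+1$ and go to line 2. Otherwise, if $A^+>\sqrt{2n\lambda}$, set $b^+=b_4-1$ and go to line 2.

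Routing needs some notation. A *site* is a link or a node other than $d$, and $J$ is the set of sites. For a function $w$ on sites, define a function on links by

$$\partial w(l)=w(l)-w(pre(l)).$$

For a unit $s$–$d$ flow $x$, let $x(u)$ be the flow out of node $u$, and write $x\cdot z=\sum_lx(l)z(l)$.

A *plan* is a unit flow with $x(l)\ge\gamma$ on every link. The set of plans is $\Omega$. Choose one path through each link, and let $f$ be the average of these $E$ paths. Then $f\ge1/E$, so $f\in\Omega$. Finally, let

$$D(y,x)=\sum_l\Big(y(l)\log\frac{y(l)}{x(l)}-y(l)+x(l)\Big),$$

and let $P_t$ be the path of packet $t$.

**Algorithm 2: PTA-JPBS**

Start with $x_1=f$. In batch $k$, write $x=x_k$ and proceed as follows.

1. *Local statistics.* Let $g_t(j)=Y_t\mathbf 1\{j\in P_t\}/x(j)$. Let $Z_t$ be the sum of $\partial g_{t'}$ over the earlier rounds $t'$ of the batch. Each node can compute $Z_t$ on its outgoing links.

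2. *Tilt.* If $t$ is the $i$-th round of the batch, node $u$ sets
$$h_t(l)=-\alpha(2-i/\tau)Z_t(l)$$
on its outgoing links. If one of these values exceeds $1/(2L)$ in absolute value, it sets them all to 0 for this round. It forwards on $l$ with probability $\frac{x(l)}{x(u)}(1+h_t(l))$, and picks the beam by Alg. 1.

3. *Mark.* Each site $j\in P_t$ privately marks packet $t$ with probability $\gamma/x(j)$. A link's marks are drawn by its transmitter. Let $\xi_t(j)$ indicate a mark.

4. *Audit.* At the next coordination round, the nodes report the tilts they applied to marked packets. For these packets this gives $\Lambda_t=\prod_{l\in P_t}(1+h_t(l))$. Set
$$c_t(j)=\frac{Y_t\,\xi_t(j)}{\gamma}\Big(\frac1{\Lambda_t}-1\Big),\qquad W_t=g_t+c_t.$$

5. *Plan.* With sums taken over the batch, compute
$$\beta_k(l)=\sum_t\Big(\frac\gamma4W_t(l)^2+\frac\gamma4W_t(pre(l))^2+\frac{\gamma}{x(l)}\Big),\qquad z_k=\sum_t\partial W_t-\beta_k.$$
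Distribute the new plan $x_{k+1}=\arg\min_{y\in\Omega}\{\eta\,y\cdot z_k+D(y,x_k)\}$.

At every node $u$ we have $\sum_{pre(l)=u}x(l)\partial g_t(l)=0$. Hence

$$\sum_{pre(l)=u}x(l)h_t(l)=0,\tag{1}$$

so line 2 defines a probability distribution. Line 5 is a convex program in $E$ variables.

**Theorem 2.** *On every acyclic network, Alg. 2 uses at most $M$ coordination rounds. In every environment satisfying Assumption 1,*

$$R_S\le C\lambda\,(L+\kappa^2)\Big(\sqrt{SET}+\frac{LST}{M+S}\Big),$$

*where $C$ is a universal constant. With probability at least $1-1/T$, every coordination round exchanges $O(EL\lambda)$ numbers.*

**Proof outline for Theorem 2:** We compare the packets with the plan, and the plan with the benchmark.

(1) Because the plan is frozen during a batch, its regret contains a term quadratic in the batch's accumulated statistic $Z$. These terms can add up to order $T$.

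(2) The tilts change how often downstream nodes are reached, so the local statistics are biased. The audit removes the bias. It adds a variance that is quadratic in the tilts.

(3) The tilted packets beat the plan by two quadratic terms. The first arises because relays react faster than the planner, and it cancels the term in (1). The second arises because the tilt coefficient decreases during the batch, and it cancels the variance in (2).

The full proof is in Appendix VIII-B.

**Remark:** The algorithm does not take $D_L$ or $D_H$ as input, and it never sweeps the codebook. For fixed $S$, $\kappa$ and network, a budget of $M\approx\sqrt T$ gives regret $\tilde O(\sqrt T)$. With that budget, the passive relay of Theorem 1 suffers $\Omega(T^{3/4})$.

## V. A Lower Bound for All Distributed Protocols

The next theorem allows messages of any length and coordination times chosen adaptively. It also covers protocols that try to signal through their routing choices.

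**Theorem 3.** *For every $T\ge2$ there is an acyclic network with $O(\log T)$ links and $B=1$ with the following property. If $S\ge2$, or if $S=1$ and $M=0$, then every protocol with at most $M$ coordination rounds has*

$$R_S\ge c\Big(\sqrt{ST}+\frac{ST}{(M+S)\log^2T}\Big)$$

*in some environment, where $c>0$ is universal.*

**Proof outline for Theorem 3:** The network has $O(\log T)$ layers with two gates each. A gate can deliver the packet to $d$ or forward it to the next layer. In each layer one random gate is *closed*, meaning that forwarding from it costs more than delivering.

(1) The environment adjusts the costs so that both gates look identical from upstream, whatever they do.

(2) If a closed gate usually forwards, the protocol has regret against the route that exits there.

(3) If all closed gates usually deliver, packets almost never reach the last relay. The environment then hides a cheap link behind that relay.

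The environment redraws the closed gates in each of about $M+S/2$ phases. About $S/2$ of these phases contain no coordination round. The full proof is in Appendix VIII-C.

**Remark:** On this network $E,L=O(\log T)$ and $\kappa=1$, so Theorems 2 and 3 agree up to powers of $\log T$. The case $M=0$ shows that no message-free protocol has ordinary regret $\mathrm{poly}(E)\,T^{1-\epsilon}$ on all acyclic networks against adaptive environments, for any fixed $\epsilon>0$.

## VI. Discussions

### A. Extensions

Suppose each unit of the budget $M$ is charged like the largest possible delay of one packet. For fixed $S$, $\kappa$ and network, Theorem 2 gives $R_S+M=\tilde O(\sqrt T)$. For passive relays, Theorem 1 gives $R_1+M=\Omega(T^{2/3})$. Once overhead is counted, learning at the relays therefore improves the exponent.

If the best beams move, or if multipath destroys unimodality, each beam can be treated as a parallel link. Theorem 2 then holds without Assumption 1, with $\kappa=1$ and $EB$ in place of $E$.

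### B. Limitations

The lower bounds use an environment that sees the entire past, including any random seed that the nodes have shared. We do not claim them for delays fixed in advance or for seeds kept secret from the environment.

For $S=1$ and $M\ge1$, we do not know whether the term $T/M$ is necessary. The powers of $L$, $\kappa$ and $\log T$ are not claimed to be optimal. Our guarantee is also a worst-case one, so it does not replace logarithmic gap-dependent bounds for stationary channels such as that of [1].

## VII. Conclusion and Future Work

For acyclic networks with bounded, adaptively chosen delays, we characterized how tracking regret with $S\ge2$ segments depends on the coordination budget, up to factors polynomial in $E$, $\kappa$ and $\log T$. The cost of limited coordination falls as $1/M$ when relays learn locally, and no faster than $1/\sqrt M$ when they only follow instructions. Natural next questions are the case $S=1$, the value of secret shared randomness, and beam-independent bounds when the best beams move.

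## VIII. Appendix

### A. Proof of Theorem 1

The first link costs 0. The two parallel links cost $(1-a_t)/2$ and $(1+a_t)/2$, where $a_t\in\{-1,0,1\}$. Let $p_t$ be the probability that the relay picks the first of them minus the probability that it picks the second. Let $A$ be the running sum of the $a_t$. At the end, twice the regret equals $|A|-\sum_ta_tp_t$.

Use $n=4(M+1)$ blocks of length $m=\lfloor T/n\rfloor$, with $a_t=0$ in any remaining rounds. Put $\rho=m\sqrt n$ and $u=m^2/(4\rho)$, so that $nu=\rho/4$.

At the start of a block, if $|A|\ge\rho$, the environment sets $a_t=0$ from then on. Otherwise it puts $y=A/\rho$ and reads the relay's current schedule for the block.

- If $\sum|y-p_t|\ge u$, it plays $a_t=\mathrm{sign}(y-p_t)$.
- If $\sum|y-p_t|<u$, it plays $a_t=1$.

If a coordination round interrupts the block, it plays $a_t=0$ for the rest of that block.

Let $\delta$ be the change of $A$ in a block. The quantity $\Psi=A^2/(2\rho)-\sum a_tp_t$ changes by

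$$\sum a_t(y-p_t)+\frac{\delta^2}{2\rho}.$$

In an uninterrupted block this is at least $u$ in both cases, since $m^2/(2\rho)=2u$. In an interrupted block it is at least $-u$.

Twice the regret equals $|A|-A^2/(2\rho)+\Psi$, and always $|A|\le\rho+m\le3\rho/2$. There are two cases at the end.

- If $|A|\ge\rho$, twice the regret is at least $3\rho/8-Mu\ge\rho/8$.
- If $|A|<\rho$, all $n$ blocks were played, and twice the regret is at least $(n-2M)u\ge\rho/8$.

Hence $R_1\ge\rho/16\ge T/(64\sqrt{M+1})$. □

### B. Proof of Theorem 2

There are $\lceil T/\tau\rceil-1\le M$ coordination rounds.

In any expression for a round or a batch, $x$ denotes the plan then in force. For functions on links, let $\langle v,w\rangle=\sum_lx(l)v(l)w(l)$, let $\|w\|^2=\langle w,w\rangle$, and let $w(P)=\sum_{l\in P}w(l)$. For functions on sites, let $\|w\|_J^2=\sum_jx(j)w(j)^2$. We will use

$$|J|\le2E,\qquad\sum_jx(j)\le2L,\qquad\|\partial w\|^2\le2\|w\|_J^2.$$

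Let $\ell_t(l)$ be the mean cost of link $l$ in round $t$ under its current beam distribution. Then $\mathbb E_t[Y_t\mid P_t=P]=\ell_t(P)\in[0,1]$.

Let $\bar{\mathbb E}$ denote expectation over a path $P$ drawn with the untilted probabilities $x(l)/x(u)$. This path visits site $j$ with probability $x(j)$. Relative to this law, $P_t$ has density

$$\Lambda(P)=\prod_{l\in P}(1+h_t(l)).$$

Since $|h_t|\le1/(2L)$, this product and all its partial products lie in $[1/2,2]$. So packet $t$ visits $j$ with probability between $x(j)/2$ and $2x(j)$. Also $|g_t|\le1/\gamma$, $|c_t|\le1/\gamma$ and $|W_t|\le2/\gamma$.

**Step 1: One round.**

**Lemma 1.** *Let $U_t=\mathbb E_tW_t$. In every round:*

*(i) $\mathbb E_tY_t-x\cdot\ell_t\le\mathbb E_t\langle h_t,\partial g_t\rangle$.*

*(ii) $\partial U_t(P)=\ell_t(P)-x\cdot\ell_t$ for every $s$–$d$ path $P$.*

*(iii) $\mathbb E_t\|g_t\|_J^2\le4E$ and $\gamma\,\mathbb E_t\|c_t\|_J^2\le16L\|h_t\|^2$.*

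*Proof.* (i) By (1), $\langle h_t,\partial g_t\rangle=Y_th_t(P_t)$. Moreover $1-1/\Lambda\le\log\Lambda\le h_t(P)$, so $\Lambda-1\le\Lambda h_t(P)$. Since costs are nonnegative,

$$\mathbb E_tY_t-x\cdot\ell_t=\bar{\mathbb E}[(\Lambda-1)\ell_t(P)]\le\bar{\mathbb E}[\Lambda h_t(P)\ell_t(P)]=\mathbb E_t[Y_th_t(P_t)].$$

(ii) Averaging over the mark gives

$$U_t(j)=\mathbb E_t\Big[\frac{Y_t\mathbf 1\{j\in P_t\}}{x(j)\Lambda_t}\Big]=\bar{\mathbb E}[\ell_t(P)\mid j\in P].$$

Let $V(u)$ be the expected cost from $u$ to $d$ under the untilted walk. Given a visit to $u$, the earlier part of the walk is independent of the link taken at $u$. So for a link $l$ from $u$ to $v$,

$$\partial U_t(l)=\ell_t(l)+V(v)-V(u).$$

Summing along $P$ proves (ii), because $V(s)=x\cdot\ell_t$ and $V(d)=0$.

(iii) Each site contributes at most 2 to $\mathbb E_t\|g_t\|_J^2$, which gives the first bound.

By (1), the partial products of $\Lambda$ form a martingale along the untilted walk. The increment on link $l$ has absolute value at most $2|h_t(l)|$. Martingale increments are orthogonal, so $\bar{\mathbb E}(\Lambda-1)^2\le4\|h_t\|^2$. A path has at most $2L$ sites, and therefore

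$$\gamma\,\mathbb E_t\|c_t\|_J^2\le\sum_j\bar{\mathbb E}\Big[\mathbf 1\{j\in P\}\frac{(\Lambda-1)^2}{\Lambda}\Big]\le4L\,\bar{\mathbb E}(\Lambda-1)^2\le16L\|h_t\|^2.\qquad□$$

**Step 2: The good event.** Define the totals

$$H=\sum_{t=1}^T\|h_t\|^2,\qquad\Gamma=\sum_{t=1}^T\|g_t\|_J^2,\qquad\Xi=\sum_{t=1}^T\|c_t\|_J^2.$$

Let $n_t(l)$ be one plus the number of packets sent on $l$ before round $t$, and put

$$\varepsilon_t(l)=\min\Big\{1,\ \kappa\sqrt{4700\lambda/n_t(l)}\Big\}.$$

Let $\mathcal E$ be the event that (E1)–(E7) all hold. Each of them comes from Lemma 2 in Appendix VIII-D.

**(E1)** In every batch, every site $j$ carries at most $5\tau x(j)$ packets and marks at most $5\lambda$ packets.

This is Lemma 2(a). The per-round probabilities are at most $2x(j)$ and $2\gamma$, and $\lambda=\gamma\tau\le\tau x(j)$.

**(E2)** $\Gamma\le8ET+2L\tau$ and $\gamma\Xi\le32LH+2L\tau$.

This is Lemma 2(a) with Lemma 1(iii). Both $\|g_t\|_J^2$ and $\gamma\|c_t\|_J^2$ are at most $2L/\gamma$.

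**(E3)** For every site $j$ and every interval $I$ of rounds,

$$\Big|\sum_{t\in I}(W_t(j)-U_t(j))\Big|\le\frac\gamma4\sum_{t\in I}W_t(j)^2+4\tau.$$

This is Lemma 2(b) with $\rho=\gamma/4$, applied to $\pm W_t(j)$.

**(E4)** $-\sum_{t=1}^Tx\cdot\partial W_t\le\gamma\Xi/2+4L\tau$.

To see this, put $N_t=x\cdot\partial W_t$. Since $x\cdot\partial g_t=0$, we have $N_t=x\cdot\partial c_t$. So $|N_t|\le2L/\gamma$, and $N_t^2\le2L\|c_t\|_J^2$ by Cauchy–Schwarz. Averaging Lemma 1(ii) over the untilted path gives $\mathbb E_tN_t=0$. Now apply Lemma 2(b) to $-N_t$ with $\rho=\gamma/(4L)$.

**(E5)** $\sum_{t=1}^T\big(\mathbb E_t\langle h_t,\partial g_t\rangle-\langle h_t,\partial g_t\rangle\big)\le\sqrt{2\lambda T}$.

This is Lemma 2(c), since $|Y_th_t(P_t)|\le1/2$.

**(E6)** For every link, every stage of Alg. 1 and every $n$, after $n$ packets of the stage, both $A^-$ and $A^+$ are within $\sqrt{2n\lambda}$ of the sums of the conditional means of their increments.

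This is Lemma 2(c) along the successive uses of the link in that stage, padded with zeros after the stage ends.

**(E7)** For every link, $\sum_{t}x(l)\varepsilon_t(l)^2\le4\sum_{t}\mathbf 1\{l\in P_t\}\varepsilon_t(l)^2+4\lambda$.

This is the second inequality of Lemma 2(a), since $l$ is used with probability at least $x(l)/2$.

In total there are at most $17ET^2$ inequalities, each failing with probability at most $e^{-\lambda}$. So $\Pr(\mathcal E^c)\le1/T$, and $\mathcal E^c$ contributes at most 1 to $R_S$. We work on $\mathcal E$ from now on.

By (E1), a batch has at most $10E\lambda$ marked packets, each with at most $L$ tilts. The rest of a coordination round uses $O(E)$ numbers. This proves the claim on message size.

(E1) also gives $\sum g_t(j)\le5\tau$ and $\sum|c_t(j)|\le5\tau$ over any batch. Hence $\frac\gamma4\sum W_t(j)^2\le\frac12\sum|W_t(j)|\le5\tau$, and

$$|Z_t(l)|\le5\tau,\qquad0\le\beta_k(l)\le11\tau,\qquad|z_k(l)|\le31\tau.\tag{2}$$

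In particular, the tilts are never reset to 0 in line 2, and $\eta|z_k(l)|\le1$.

**Step 3: The beams.** Fix a link $l$. If $b^*(l)\le b_1$, the increments of $A^-$ have negative mean, so by (E6) $A^-$ does not cross its threshold. The symmetric statement holds for $A^+$. Thus $b^*(l)$ is never discarded.

In a stage of width $w\ge1$, either $b^*(l)\ge b_2$ or $b^*(l)\le b_3$. So one of the two statistics has increments of mean at least $D_L(r+1)/4\ge D_Lw/16$. By (E6), the stage ends no later than the first $n>2048\lambda/(D_Lw)^2$.

One end of the interval is at least $w/2$ beams from $b^*(l)$, and costs lie in $[0,1]$, so $D_Lw\le2$. The stage therefore uses at most $2052\lambda/(D_Lw)^2$ packets. Each stage shrinks the width to at most $3/4$ of its value. Summing a geometric series, if the width in round $t$ is $w\ge1$, then

$$n_t(l)\le\frac{16}{7}\cdot\frac{2052\lambda}{(D_Lw)^2}\le\frac{4700\lambda}{(D_Lw)^2}.$$

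Every beam in the interval has mean cost within $D_Hw$ of the best. So in every round, whether or not $l$ is used,

$$\ell_t(l)-\theta_{l,b^*(l)}(t)\le\varepsilon_t(l)\le\frac{\gamma}{2x(l)}+\frac{x(l)\varepsilon_t(l)^2}{2\gamma}.$$

By (E7) and $\sum_{n\le T}1/n\le\lambda$, we have $\sum_tx(l)\varepsilon_t(l)^2=O(\kappa^2\lambda^2)$. Since $\lambda/\gamma=\tau$, every arm $\boldsymbol a$ with path $P$ and every interval $I$ satisfy

$$\sum_{t\in I}\Big(\ell_t(P)-\frac\gamma2\sum_{l\in P}\frac1{x(l)}\Big)\le\sum_{t\in I}\mu_{\boldsymbol a}(t)+O(L\kappa^2\lambda\tau).\tag{3}$$

**Step 4: The gain of the relays.** Number the rounds of batch $k$ as $i=1,\dots,m$, where $m\le\tau$. Put $\alpha_i=\alpha(2-i/\tau)$, and let $Z^{(k)}=\sum_{i\le m}\partial g_i$ be the final value of the statistic. We have $Z_1=0$ and

$$2\langle Z_i,\partial g_i\rangle=\|Z_i+\partial g_i\|^2-\|Z_i\|^2-\|\partial g_i\|^2.$$

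Summation by parts gives

$$-\sum_i\langle h_i,\partial g_i\rangle=\frac{\alpha_m}2\|Z^{(k)}\|^2+\frac{\alpha}{2\tau}\sum_i\|Z_i\|^2-\sum_i\frac{\alpha_i}2\|\partial g_i\|^2.$$

Here $\alpha\le\alpha_i\le2\alpha$. Thus $\|h_i\|^2\le4\alpha^2\|Z_i\|^2$, and

$$\frac\alpha{2\tau}\|Z_i\|^2\ge\frac{\|h_i\|^2}{8\alpha\tau}=80L\|h_i\|^2.$$

Sum over batches and apply Lemma 1(i) and (E5). The remainder is $2\alpha\Gamma+\sqrt{2\lambda T}$. It is $O(\gamma ET+L\tau)$ by (E2), since $\alpha\le\gamma\le1$ and $\lambda=\gamma\tau$. Therefore

$$\sum_{t=1}^T(\mathbb E_tY_t-x\cdot\ell_t)\le-\frac\alpha2\sum_k\|Z^{(k)}\|^2-80LH+O(\gamma ET+L\tau).\tag{4}$$

**Step 5: The regret of the plans.** Let $I$ be an interval consisting of whole batches. By (E3), the definition of $\beta_k$ and Lemma 1(ii), every path $P$ satisfies

$$\sum_{k\subset I}z_k(P)\le\sum_{t\in I}\Big(\ell_t(P)-x\cdot\ell_t-\sum_{l\in P}\frac\gamma{x(l)}\Big)+8L\tau.\tag{5}$$

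Take an arm $\boldsymbol a$ with path $P$, and put $y=(1-\gamma E)\mathbf 1_P+\gamma Ef\in\Omega$. Average (5) over $P$ and the paths that form $f$, with these weights. Using $\gamma E\le1/2$, the bound of 1 on path costs, and then (3), we get

$$\sum_{t\in I}(x\cdot\ell_t-\mu_{\boldsymbol a}(t))\le-\sum_{k\subset I}y\cdot z_k+\gamma E|I|+O(L\kappa^2\lambda\tau).\tag{6}$$

Any two plans satisfy $D(y,x)\le L\log(1/\gamma)+L\le L\lambda$. So Lemma 3 gives

$$-\sum_{k\subset I}y\cdot z_k\le\frac{L\lambda}\eta+\sum_{k\subset I}\big(\eta\|z_k\|^2-x_k\cdot z_k\big),\tag{7}$$

where $L\lambda/\eta=O(L^2\lambda\tau)$.

Now take any benchmark with at most $S$ segments. Within each batch, replace it by the arm it uses in the batch's first round. This alters at most $S-1$ batches, so it changes the cost by at most $S\tau$. Summing (6) and (7) over the resulting segments gives

$$\sum_{t=1}^T(x\cdot\ell_t-\mu_{\boldsymbol a(t)}(t))\le\sum_k\big(\eta\|z_k\|^2-x_k\cdot z_k\big)+\gamma ET+O\big(SL(L+\kappa^2)\lambda\tau\big).\tag{8}$$

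It remains to bound the sum on the right. Put $Q=\sum_kx_k\cdot\beta_k$. Then

$$Q=\frac\gamma4\sum_t\|W_t\|_J^2+\gamma ET\le\frac\gamma2(\Gamma+\Xi)+\gamma ET.$$

In batch $k$ we have $z_k=Z^{(k)}+\partial\sum_tc_t-\beta_k$. At each site, at most $5\lambda$ of the terms $c_t$ are nonzero. By Cauchy–Schwarz and (2),

$$\|z_k\|^2\le3\|Z^{(k)}\|^2+30\lambda\sum_{t}\|c_t\|_J^2+33\tau\,x_k\cdot\beta_k.$$

Our parameters satisfy $3\eta=\alpha/2$, $30\eta\lambda\le\gamma$ and $33\eta\tau\le1$. Hence

$$\sum_k\eta\|z_k\|^2\le\frac\alpha2\sum_k\|Z^{(k)}\|^2+\gamma\Xi+Q.$$

By (E4), $-\sum_kx_k\cdot z_k\le\gamma\Xi/2+4L\tau+Q$. After substituting the bound on $Q$, the total coefficient of $\gamma\Xi$ is $5/2$. So (E2) yields

$$\sum_k\big(\eta\|z_k\|^2-x_k\cdot z_k\big)\le\frac\alpha2\sum_k\|Z^{(k)}\|^2+80LH+O(\gamma ET+L\tau).\tag{9}$$

**Step 6: Cancellation.** Substitute (9) into (8) and add (4). Both quadratic terms cancel. The result holds on $\mathcal E$ for all benchmarks at once, so

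$$R_S=O\Big(\lambda SL(L+\kappa^2)\tau+\frac{\lambda ET}{\tau}\Big).$$

Since $R_S\le T$, this bound also holds in the excluded cases $\gamma E>1/2$ and $\tau>T$.

Substituting $\tau$ gives the theorem with $M+1$ in place of $M+S$. If $S\le M+1$, then $M+S\le2(M+1)$. If $S>M+1$, then $ST/(M+S)\ge T/2\ge R_S/2$. The stated bound follows in both cases. □

### C. Proof of Theorem 3

**The network.** Let $K=\lceil2\log_{4/3}T\rceil$. There are hubs $u_1=s,u_2,\dots,u_{K+1}$. For $i\le K$, hub $u_i$ has links to the two *gates* of layer $i$. Each of these gates has a *forward* link to $u_{i+1}$ and an *exit* link to $d$.

Hub $u_{K+1}$ has one link to a last relay $v$, which has two parallel links to $d$. There is also a direct link from $s$ to $d$. Thus $E=6K+4$. Each gate, and the relay $v$, has only one incoming link.

**The term $\sqrt{ST}$.** In each round, give the two links from $v$ the costs $1/4$ and $3/4$ in a uniformly random order. Give the other links into $d$ cost $1/2$, and all remaining links cost 0. Every protocol has expected total cost $T/2$.

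Split time into $S$ intervals of length at least $\lfloor T/S\rfloor$. On an interval of length $m$, the better link from $v$ saves at least $\frac14\sqrt{m/2}$ in expectation, by Khintchine's inequality. So $R_S\ge\sqrt{ST}/8$.

**The environment for the second term.** Let $n=\max\{1,\lfloor S/2\rfloor\}$. If $M+n>T$, then $ST/(M+S)\le S\le\sqrt{ST}$, and we are done. Otherwise use $M+n$ phases of length $m=\lfloor T/(M+n)\rfloor$.

At the start of each phase, the environment independently and uniformly picks a *closed* gate $\omega_i$ in each layer and one link $\sigma$ from $v$. The other gates are *open*.

A round of a phase is *live* if no coordination has occurred since the first round of that phase, and fewer than $n$ earlier phases are complete. A phase is *complete* if all its rounds are live. A coordination round spoils at most one phase, so exactly $n$ phases are complete.

By default, links into $d$ have mean $1/2$ and all other links cost 0. In a live round, the environment makes two changes.

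- Let $p_i$ be the probability that gate $\omega_i$ would forward this packet, which is determined by its local history. With $\Delta=1/(4K)$, its forward link gets mean $\Delta(1-p_i)$ and its exit link gets mean $1/2-\Delta p_i$.
- Call a live round *quiet* if $p_i\le1/2$ for all $i$. In a quiet round, let $q$ be the probability that $v$ would pick $\sigma$. Link $\sigma$ gets mean $1/2-(1-q)/4$, and the other link from $v$ gets mean $1/2+q/4$.

All costs in a round are generated from one uniform variable $\zeta\in[0,1)$. A link into $d$ with mean $\theta\le3/4$ costs $\mathbf 1\{\zeta<\theta\}$. The forward link of $\omega_i$, with mean $\theta\le\Delta$, costs

$$\mathbf 1\{0\le\zeta-3/4-(i-1)\Delta<\theta\}.$$

On any path, at most one link costs 1 and all the others cost 0.

By backward induction, the expected remaining cost from every node other than $d$ is exactly $1/2$. At $v$ this is immediate from the means. At a closed gate it is

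$$(1-p_i)\big(\tfrac12-\Delta p_i\big)+p_i\big(\Delta(1-p_i)+\tfrac12\big)=\tfrac12.$$

In particular, $\mathbb E_tY_t=1/2$ in every round.

**The benchmark.** Consider a complete phase. For $1\le i\le K$, take the path through the open gates of the earlier layers that exits at $\omega_i$. Over the phase it saves

$$G_i=\sum_t\Delta p_i$$

relative to the protocol. The path through all open gates and then $\sigma$ saves

$$G_0=\sum_{t\text{ quiet}}(1-q)/4.$$

In each complete phase, the benchmark uses the best of these $K+1$ paths. Before and between those phases it uses the direct link, which always has mean $1/2$. After the last one it keeps its path, since all paths then have mean $1/2$.

If $S\ge2$, this uses at most $2n\le S$ segments. If $S=1$ and $M=0$, there is one phase and one segment. Therefore $R_S\ge\mathbb E\Phi$, where

$$\Phi=\frac1{K+1}\sum_{\text{complete phases}}\ \sum_{i=0}^KG_i\ \in[0,T].$$

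**A null environment.** Define the *null* environment in the same way, except that both links from $v$ always have mean $1/2$. Define $\Phi$ there by the same formula.

In the null environment the variables $\sigma$ are independent of the run. So each quiet round contributes $1/8$ to $G_0$ on average over $\sigma$. Each other round of a complete phase contributes at least $\Delta/2=1/(8K)$ to $\sum_{i\ge1}G_i$. Hence

$$\mathbb E_{\rm null}\Phi\ge\frac{nm}{8K(K+1)}.\tag{10}$$

Run the two environments with the same randomness. All local histories agree until a packet reaches $v$ in a quiet round. We now show that this is unlikely.

**The last relay is rarely reached.** Work in the null environment. Fix a phase, and condition on the history just before its closed gates are drawn.

Define the *isolated run* of this phase by ignoring calls for coordination and treating every round as live. A node whose call is ignored continues with any fixed local rule. The isolated run agrees with the actual run for as long as rounds are live.

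Let $\mathcal V_i$ consist of $u_1,\dots,u_i$ and the gates of layers before $i$. We claim that, in the isolated run, the local histories of $\mathcal V_i$ together with $\omega_1,\dots,\omega_{i-1}$ are independent of $\omega_i$.

To prove this, condition on all the $\omega$'s and on the full past before some round. The law of the route within $\mathcal V_i$, including the link by which the packet leaves $\mathcal V_i$, depends only on the histories of $\mathcal V_i$. The means of the links used there depend only on those histories and on $\omega_1,\dots,\omega_{i-1}$.

If the packet enters either gate of layer $i$, its remaining cost takes values in $\{0,1\}$ and has mean $1/2$. This cost is never 1 together with an earlier link of the path. The joint law of mutually exclusive indicators is determined by their means. So the law of the new observations in $\mathcal V_i$ depends only on the histories of $\mathcal V_i$ and on $\omega_1,\dots,\omega_{i-1}$. Induction on rounds proves the claim.

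Fix a round of the isolated run. Let $F_i$ be the event that its packet reaches $u_{i+1}$ and $p_1,\dots,p_i\le1/2$, so that $F_0$ is certain. By the claim, $F_{i-1}$ and the choice made by $u_i$ are jointly independent of $\omega_i$.

Given $F_{i-1}$, the packet therefore enters the open gate with probability at most $1/2$, and the closed gate with probability at most $1/2$. In the second case, the probability that $p_i\le1/2$ and the gate forwards is at most $1/2$. Thus

$$\Pr(F_i)\le\tfrac34\Pr(F_{i-1}),\qquad\text{and so}\qquad\Pr(F_K)\le T^{-2}.$$

By a union bound over rounds, the real and null runs differ with probability at most $1/T$.

**Conclusion.** Use (10), together with $n\ge S/3$ and $m\ge T/(2(M+S))$:

$$R_S\ge\mathbb E_{\rm null}\Phi-1\ge\frac{ST}{48K(K+1)(M+S)}-1.$$

The first environment gives $R_S\ge\sqrt{ST}/8\ge1/8$. Taking the worse of the two environments absorbs the $-1$. Since $K=O(\log T)$, the theorem follows. □

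### D. Useful Facts

**Lemma 2.** *Let $V_1,\dots,V_n$ be adapted random variables, and let $\mathbb E_t$ denote expectation given the past before $V_t$. Each inequality below fails with probability at most $e^{-\lambda}$.*

*(a) If $V_t\in[0,a]$, then $\sum V_t\le2\sum\mathbb E_tV_t+a\lambda$, and $\sum\mathbb E_tV_t\le2\sum V_t+2a\lambda$.*

*(b) If $|V_t|\le1/(2\rho)$, then $\sum(V_t-\mathbb E_tV_t)\le\rho\sum V_t^2+\lambda/\rho$.*

*(c) If $|V_t|\le1$, then $\sum(V_t-\mathbb E_tV_t)\le\sqrt{2n\lambda}$.*

*Proof.* For (a), use $e^v\le1+2v$ and $e^{-v}\le1-v/2$ on $[0,1]$, with $v=V_t/a$. For (b), use $e^{v-v^2}\le1+v$ for $v\ge-1/2$, with $v=\rho V_t$. Each of these inequalities yields an exponential supermartingale, and Markov's inequality gives the bound. Part (c) is the Azuma–Hoeffding inequality. □

**Lemma 3.** *Let $x,y\in\Omega$, suppose $\eta|z(l)|\le1$ for all $l$, and let $x^+$ minimize $\eta\,x'\cdot z+D(x',x)$ over $x'\in\Omega$. Then*

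$$(x-y)\cdot z\le\frac{D(y,x)-D(y,x^+)}\eta+\eta\sum_lx(l)z(l)^2.$$

*Proof.* Put $\tilde x(l)=x(l)e^{-\eta z(l)}$. Then $x^+$ is the Bregman projection of $\tilde x$ onto the convex set $\Omega$, so

$$D(y,x^+)\le D(y,\tilde x)=D(y,x)+\eta\,y\cdot z+\sum_lx(l)\big(e^{-\eta z(l)}-1\big).$$

Now use $e^{-v}\le1-v+v^2$ for $|v|\le1$. □
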